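# LEARNING MORE FROM THE SAME TEXT: ASYMPTOTIC SAMPLE EFFICIENCY OF MULTI-TOKEN PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-token prediction (MTP) is reported to make language models more sample efficient, although each of its labels is already a next-token label at another position. We establish and compute such a gain for linear-attention trunks with lag-dependent weights. We train MTP and teacher-forced next-token prediction (NTP) on the same stationary text, discard the auxiliary heads, and compare excess next-token loss in distribution. For smooth, identifiable, well-specified models and text that forgets its remote past, the ratio of the two losses converges to an explicit constant as the sample size and then the context length grow. With $H$ equally weighted sequential heads, this constant is the next token's share of the Fisher information that the next $H$ tokens carry about the attention output. Parallel heads can help or hurt, and models whose heads can exactly roll out the first head gain nothing. For softmax languages with a stable linear state and full-rank cue effects, we prove the gain for a growing window with no further regularity assumptions. If cues fade by a factor $\beta$ per token, sequential MTP on $n$ tokens asymptotically matches NTP on $(1+\beta^2+\dots+\beta^{2H-2})n$ tokens, even when an oracle tunes NTP's weight decay and its window, up to length $\log^2 n$.

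## 1 INTRODUCTION

Training a language model to predict several future tokens can improve it even when only its first head is kept. Gloeckle et al. (2024) report better sample efficiency with parallel heads, larger gains for larger models, and a finite best number of heads. DeepSeek-V3 uses sequential heads, which also receive the intervening tokens (DeepSeek-AI, 2024).

Anonymous (2027) asks when such supervision improves next-token prediction. In a linear-attention model, that paper shows that a second head shifts attention toward jointly predictive cues, which can correct predictions on recombined contexts. Its NTP baseline, however, never sees the second target. In pretraining, NTP sees every target and is the maximum likelihood estimator. For well-specified, fully observed linear systems, one-step training is in fact more efficient than multi-step training (Somalwar et al., 2025; 2026).

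There is still room for a gain. The first head checks a weight at lag $j$ against sample correlations at distance $j+1$, whereas head $h$ checks it at distance $j+h$. These statistics come from the same tokens, yet their errors can be nearly uncorrelated. We therefore ask:

> *On identical training text, when does MTP predict the next token better than maximum likelihood, and by how much?*

**Our contributions.** All comparisons use every position of one text and evaluate only the first head.

• *An exact long-context law.* For regular, well-specified models dominated by a long linear-attention layer, we determine the limiting ratio of MTP's excess loss to NTP's (Theorem 3.2). All parameters are trained jointly and shared across positions. The text must have a trivial remote past, but no mixing rate is needed.

• *A comparison of head designs.* In this limit, equally weighted sequential heads never hurt. Reweighting them or replacing them by their parallel marginals cannot improve on them (Corollary 4.1). In an explicit family, parallel heads can help or hurt, and their best number is finite (Proposition 4.2). Regular models that are closed under rollout gain nothing (Proposition 4.3).

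• *A separation from tuned NTP.* For languages with a stable linear state and full-rank cue effects, we obtain sharp learning curves for sequential MTP and for NTP with an oracle's choice of weight decay and window up to $\log^2 n$ (Theorem 5.1). Three convex training stages suffice. When all cues fade at the same rate, NTP's excess loss is proportional to the memory length, and enough heads remove this factor.

Appendix A discusses related work and the origins of our techniques.

## 2 Problem Setup

*Notation.* The text $(x_t)_{t\in\mathbb Z}$ is stationary over a finite vocabulary, and $\mathcal F_t=\sigma(x_s:s\le t)$. Every quantity indexed by $t$ is a fixed function of the text shifted by $t$. We write $\preceq$ for the semidefinite order and $\otimes$ for the Kronecker product. The number of heads $H$ is fixed in all limits over $n$ and $L$.

### 2.1 Model and Prediction Targets

A trunk computes an $\mathcal F_t$-measurable vector $z_t(\theta)\in\mathbb R^r$. Head $h$ outputs a distribution $p_{t,h}(\cdot\,;\theta)$ for $x_{t+h}$. A *parallel* head reads only $z_t$. A *sequential* head reads $z_t$ and $x_{t+1},\dots,x_{t+h-1}$. Write $\theta=(\vartheta,u)$, where $\vartheta\in\mathbb R^D$ parameterizes the trunk and first head, and $u$ the other heads.

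Given weights $w_1=1$ and $w_h>0$, MTP minimizes

$$\mathcal L_n(\theta)=-\frac1n\sum_{t=1}^n\sum_{h=1}^H w_h\log p_{t-h,h}(x_t;\theta).\tag{1}$$

NTP is the case $H=1$. Both objectives have exactly the targets $x_1,\dots,x_n$, and earlier tokens serve only as context. We evaluate the excess next-token loss on fresh text,

$$\mathcal E(\theta)=\mathbb E\,\mathrm{KL}\big(\mathbb P(x_1\in\cdot\mid\mathcal F_0)\,\big\|\,p_{0,1}(\cdot\,;\theta)\big).$$

### 2.2 Structural Assumptions

At a parameter $\theta^\star$, define the scores $\psi_{t,h}=\nabla_\theta\log p_{t,h}(x_{t+h};\theta^\star)$ and $\Psi_t=\sum_hw_h\psi_{t,h}$. Set

$$F=\mathbb E\,\psi_{0,1}\psi_{0,1}^\top,\qquad J=\sum_hw_h\,\mathbb E\,\psi_{0,h}\psi_{0,h}^\top,\qquad\Omega=\sum_{|k|<H}\mathbb E\,\Psi_0\Psi_k^\top .$$

**Assumption 1** (Regular model)**.**

- *Forgetting.* The remote past $\bigcap_t\mathcal F_{-t}$ is trivial.
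- *Smoothness.* The parameter ranges over a compact box. Each $\log p_{t,h}(x;\theta)$ and its first three derivatives are uniformly bounded.
- *Well-specified heads.* At an interior point $\theta^\star$, head $h$ gives the true law of $x_{t+h}$ conditional on $\mathcal F_t$ (parallel) or $\mathcal F_{t+h-1}$ (sequential).
- *Identifiability.* No other $\vartheta$ makes the first head correct, and no other $\theta$ makes all heads correct. The matrix $J$ and the $\vartheta$-block of $F$ are nonsingular.

**Assumption 2** (Long-context trunk)**.** For each $L$, the model satisfies Assumption 1 and

$$z_t=\varphi_t+Q_t\sum_{j=0}^{L-1}A_j\,g_{t-j}.\tag{2}$$

- The matrices $A_j\in\mathbb R^{d\times m}$ are free parameters that appear nowhere else.
- The key features $g_t$, query features $Q_t$ and residual branch $\varphi_t$ are $\mathcal F_t$-measurable. They and the heads may depend on $o(L)$ further trained parameters.
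- At $\theta^\star$, the quantities $z_t,g_t,Q_t$ and the head maps do not depend on $L$. Moreover, $g_t$, $Q_t$ and $\nabla_z\log p_{t,h}$ are bounded.
- The residual of $g_0$ after linear regression on $g_{-1},g_{-2},\dots$ has a nonsingular second-moment matrix, and $\mathcal I_1$ below is nonsingular.

Equation (2) is linear attention with a separate key–query matrix for each lag.

**Definition 2.1** (Horizon-wise information)**.** At $\theta^\star$, let $\eta_{t,h}=Q_t^\top\nabla_z\log p_{t,h}(x_{t+h})$ and $\eta_t=\sum_hw_h\eta_{t,h}$. Set

$$\mathcal I_h=\mathbb E\,\eta_{0,h}\eta_{0,h}^\top,\qquad\mathcal I_w=\sum_hw_h\mathcal I_h,\qquad C=\mathbb E\,\eta_0\eta_0^\top .$$

Thus $\mathcal I_h$ is the Fisher information that the $h$-th future token provides about the attention output. These $d\times d$ matrices involve a single trunk position.

## 3 MTP Training and Learning Curves

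### 3.1 Effective Dimension

We begin with the classical sandwich formula, adapted to overlapping targets.

**Proposition 3.1** (Learning curve)**.** *Under Assumption 1, let $\hat\theta_n$ minimize (1). Then $2n\,\mathcal E(\hat\theta_n)$ converges in distribution to a variable with mean*

$$D_{\rm eff}=\operatorname{tr}(FJ^{-1}\Omega J^{-1})$$

*and variance at most $2c_0D_{\rm eff}$, where $c_0=(2H-1)\sum_hw_h$. For NTP, $D_{\rm eff}=D$.*

This formula alone does not show a gain. The terms $k\ne0$ in $\Omega$ record that different positions reuse the same labels, and they can cancel the whole benefit of the extra heads.

### 3.2 The Long-Context Law

**Theorem 3.2** (Limiting loss ratio)**.** *Under Assumption 2, with parallel or sequential heads,*

$$\lim_{L\to\infty}\frac{D_{\rm eff}}{D}=\rho:=\frac1d\operatorname{tr}\big(\mathcal I_1\,\mathcal I_w^{-1}\,C\,\mathcal I_w^{-1}\big).\tag{3}$$

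*Consequently, $\mathcal E(\hat\theta_n^{\rm MTP})/\mathcal E(\hat\theta_n^{\rm NTP})\to\rho$ in probability as $n\to\infty$ and then $L\to\infty$.*

*Proof sketch.* *Step 1: Whiten the context.* In an orthonormal basis, the lagged keys are close to the innovations of the key process. *Step 2: Separate distant keys from local labels.* Forgetting makes $F$, $J$ and $\Omega$ block Toeplitz up to $o(L)$ in trace norm. *Step 3: Remove the reuse terms.* Reuse at distance $k$ acts as a shift of the innovations by $k$ places, which has trace zero. A compression inequality shows that the $o(L)$ remaining directions cannot affect the limit, however ill-conditioned they are. Appendix B contains the proof.

**Remark 3.3.** Since NTP's excess loss is about $D/(2n)$, the number $1/\rho$ is a data multiplier. Formula (3) is what one would obtain if each position had its own fresh continuation. At long context, reusing the labels costs nothing to leading order.

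## 4 Comparison with Next-Token Prediction

**Corollary 4.1** (Sequential heads)**.** *Under Assumption 2, equally weighted sequential heads have*

$$\rho=\frac1d\operatorname{tr}\big[\mathcal I_1(\mathcal I_1+\dots+\mathcal I_H)^{-1}\big]\le1,\tag{4}$$

*with equality only if $\mathcal I_2=\dots=\mathcal I_H=0$. No other weights give a smaller ratio. Neither do parallel heads, with any weights, that output for each $z$ the marginals of the sequential heads' joint law.*

Parallel heads behave differently because they can count the same evidence repeatedly. Consider $x_t\in\{\pm1\}$ with

$$\mathbb E[x_{t+1}\mid\mathcal F_t]=z_t^\star=\gamma\sum_{j\ge0}\beta^jx_{t-j},\qquad0\le\beta<1,\quad0<\gamma<1-\beta .$$

Take $g_t=x_t$ and $Q_t=1$ in (2), and let $\varphi_t$ supply the terms with $j\ge L$. Head $h$ outputs $(1+u_hz_tx)/2$, where $u_1=1$ and the other $u_h$ are trained. Use equal weights and a small parameter box around the truth.

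**Proposition 4.2** (Parallel heads)**.** *This model satisfies Assumption 2, and its ratios $\rho_H$ have the following properties.*

1. *For fixed $\beta$ and $H$, $\rho_H\to(1-\beta^2)/(1-\beta^{2H})$ as $\gamma\to0$.*
2. *If $\beta=0$, then $\rho_2>1$.*
3. *For all $\beta,\gamma$, the sequence $\rho_H$ is eventually strictly increasing. Hence the best number of heads is finite.*

The gains above are compatible with the efficiency of maximum likelihood. The auxiliary heads impose a true restriction that the trunk does not enforce: its output must also suffice for later predictions. When the architecture already enforces this restriction, the gain disappears.

**Proposition 4.3** (No gain under rollout closure)**.** *Suppose Assumption 1 holds. Suppose also that a differentiable map $u(\vartheta)$, defined near $\vartheta^\star$, makes every head at $(\vartheta,u(\vartheta))$ equal to the conditional law obtained by running the first head autoregressively. Then $D_{\rm eff}\ge D$ for all weights.*

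Closure holds, for example, when the trunk is a recurrent network whose cell and readout the sequential heads can copy. Appendix C proves the results of this section.

## 5 Prediction Consequences

Theorem 3.2 compares models of equal size, so NTP might hope to recover by using a smaller or regularized model. We now study languages that no finite window represents exactly, and let NTP tune both. Assumptions 1 and 2 are not imposed in this section.

### 5.1 Languages with Fading Cues

Let the vocabulary have $r+1$ tokens. Let $g(x)\in\mathbb R^r$ be the one-hot code with the last token mapped to zero, and put $g_t=g(x_t)$. Logits $z\in\mathbb R^r$ define the distribution $\exp(\langle z,g(x)\rangle-\Lambda(z))$, where $\Lambda(z)=\log(1+\sum_ie^{z_i})$. The true next-token logits are

$$z_t^\star=Mz_{t-1}^\star+Wg_t=\sum_{j\ge0}M^jWg_{t-j},\tag{5}$$

where $W$ is invertible and $M$ has spectral radius $\beta\in(0,1)$. Each context token votes for its associated outputs, as with the collocations of Anonymous (2027), and its vote fades with distance.

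The trunk is $z_t=\sum_{j<L}A_jg_{t-j}$, and the first head has logits $z_t$. Sequential head $h\ge2$ has logits

$$U_hz_t+\sum_{i=0}^{h-2}R_{h,i}\,g_{t+h-1-i}.$$

All matrices are trained, with entries in $[-\log n,\log n]$, and all $w_h=1$. Besides joint minimization, we consider *three-stage training*:

1. Fit the trunk by NTP.
2. Fit the auxiliary heads on the frozen trunk.
3. Freeze the heads and refit the trunk by MTP.

Each stage is convex, so projected gradient flow solves it.

### 5.2 Separation from Tuned NTP

Put $\mathcal I=\mathbb E\,\nabla^2\Lambda(z_0^\star)$ and

$$L_n=\frac{\log n}{2\log(1/\beta)},\qquad\rho_H=\frac1r\operatorname{tr}\Big[\mathcal I\Big(\sum_{h=0}^{H-1}(M^h)^\top\mathcal IM^h\Big)^{-1}\Big].$$

Since $M\ne0$, we have $\rho_H<1$ for every $H\ge2$.

**Theorem 5.1** (Sharp learning curves on the same text)**.** *Fix a language (5) and let $n\to\infty$.*

1. *With window $L=\lceil L_n+\sqrt{L_n}\rceil$, both joint and three-stage MTP training satisfy*
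$$\mathbb E\,\mathcal E(\hat\theta^{\rm MTP}_n)=(\rho_H+o(1))\,\frac{r^2L_n}{2n}.$$
2. *Train NTP with any window $L\le\log^2n$ and any penalty $\frac\lambda2\sum_j\|A_j\|_F^2$, $\lambda\ge0$. Both choices may depend on the training text and the true language. Then*
$$\mathbb E\,\mathcal E(\hat\theta_n^{\rm NTP})\ge(1-o(1))\,\frac{r^2L_n}{2n}.$$

Part 1 with $H=1$ shows that the lower bound is attained. The proof is in Appendix D.

**Example 5.2** (Removing the cost of long memory)**.** For $M=\beta I$, the data multiplier is

$$1/\rho_H=1+\beta^2+\dots+\beta^{2H-2},$$

whatever $W$ is. At $\beta=0.9$, two heads are worth $1.81$ times the data and four heads about $3.0$ times. Let $\tau=1/\log(1/\beta)$ be the memory length and take $H\ge\tau$. Then $1-\beta^2\le2/\tau$ and $\beta^{2H}\le e^{-2}$, so the expected excess losses satisfy

$$\text{tuned NTP:}\quad\Big(\frac\tau4+o(1)\Big)\frac{r^2\log n}{n},\qquad\quad\text{MTP:}\quad\le(0.58+o(1))\frac{r^2\log n}{n}.$$

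MTP's leading constant is bounded independently of the memory length.

## 6 Conclusion

MTP can improve in-distribution next-token prediction without additional data. For long linear-attention trunks, we have computed the gain and traced it to a restriction that the auxiliary heads impose and the architecture does not. Our results are asymptotic and require heads that can represent the true conditionals, exactly or in the limit. They do not determine the gain for deep softmax transformers, for auxiliary modules that attend to earlier trunk outputs, or for models with as many parameters as training tokens.

## A Related Work

**Multi-token prediction.** Existing analyses concern cue selection (Anonymous, 2027), teacher-forcing shortcuts (Bachmann & Nagarajan, 2024), planning circuits (Huang et al., 2026), and gradient coupling (Zhong et al., 2026). Teoh (2026) splits the MTP gradient into a self-distillation term and a noisy residual. Our sequential heads follow the bottleneck design of Ahn et al. (2025). The idea that an auxiliary objective can give a transformer a recurrent bias appears in Teoh et al. (2025). We know of no earlier computation of MTP's in-distribution gain over NTP on the same text.

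**Multi-step estimation.** Somalwar et al. (2025; 2026) prove that one-step training is more efficient in well-specified, fully observed linear systems. Proposition 4.3 is a nonlinear counterpart, proved by the covariance argument of Hausman (1978). The closest positive precedent is subspace identification, which regresses a block of future outputs on the past through a low-dimensional state. Bauer & Ljung (2002) show that longer future horizons improve the resulting estimates of linear system matrices. We instead evaluate the unstructured long-context predictor itself, with discrete tokens, cross-entropy and nonlinear heads. The order $\log n/n$ is familiar from long autoregressions (Goldenshluger & Zeevi, 2001). Multi-task bounds such as Baxter's (2000) give each task its own sample.

**Techniques.** Proposition 3.1 is standard composite-likelihood asymptotics (Varin et al., 2011). Approximation by a small-norm term plus a low-rank term comes from Toeplitz theory (Tyrtyshnikov, 1996).

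## B Proofs for MTP Learning Curves

### B.1 Proof of Proposition 3.1

Forgetting implies ergodicity. By smoothness and compactness, $\mathcal L_n$ converges uniformly to its mean. That mean is a constant plus a positive combination of expected KL divergences, so its unique minimizer is $\theta^\star$. Hence $\hat\theta_n\to\theta^\star$. Differentiating $\sum_xp_{t,h}(x;\theta)=1$ twice shows that the limiting Hessian at $\theta^\star$ is $J$. Also, $-n\nabla\mathcal L_n(\theta^\star)=\sum_{t=1}^n\Psi_t+O(1)$.

The vector $\Psi_t$ is $\mathcal F_{t+H}$-measurable, and $\mathbb E[\Psi_t\mid\mathcal F_t]=0$. Its autocovariances therefore vanish at distances $|k|\ge H$, and its long-run covariance is $\Omega$. Its partial sums differ by $O(1)$ from those of

$$\sum_{i=1}^H\big(\mathbb E[\Psi_{t-i}\mid\mathcal F_t]-\mathbb E[\Psi_{t-i}\mid\mathcal F_{t-1}]\big).$$

These are stationary, ergodic, square-integrable martingale differences, so they obey the central limit theorem (Billingsley, 1961). A Taylor expansion gives

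$$\sqrt n(\hat\theta_n-\theta^\star)\Rightarrow Y\sim\mathcal N(0,J^{-1}\Omega J^{-1}).$$

Since $\mathcal E(\theta^\star+\delta)=\frac12\delta^\top F\delta+O(\|\delta\|^3)$, the limit of $2n\mathcal E$ is $Y^\top FY$, which has mean $D_{\rm eff}$.

Clearly $F\preceq J$. Two applications of Cauchy–Schwarz give

$$0\preceq\Omega\preceq(2H-1)\,\mathbb E\,\Psi_0\Psi_0^\top\preceq c_0J.\tag{6}$$

Thus $Y^\top FY$ is a sum of independent $\chi_1^2$ variables with weights in $[0,c_0]$, which proves the variance bound. For NTP, $F=J=\Omega$. □

### B.2 Proof of Theorem 3.2

Call a triple of symmetric forms *$c$-dominated* if $J\succ0$, $0\preceq F\preceq J$ and $-cJ\preceq\Omega\preceq cJ$. Its *value* is $\operatorname{tr}(FJ^{-1}\Omega J^{-1})$, which does not depend on the basis.

**Lemma B.1** (Compression)**.** *Restricting a $c$-dominated triple to a subspace of codimension $q$ changes its value by at most $2cq$.*

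*Proof.* Choose a basis with $J=I$, and let $\Pi$ project orthogonally onto the subspace. The two values are $\operatorname{tr}(F\Omega)$ and $\operatorname{tr}(\Pi F\Pi\,\Omega)$. The matrix $F-\Pi F\Pi=(I-\Pi)F+\Pi F(I-\Pi)$ has trace norm at most $2q$, and $\|\Omega\|_{\rm op}\le c$. □

Let $G_t=(g_t,\dots,g_{t-L+1})\in\mathbb R^{Lm}$. The score of head $h$ with respect to $(A_j)$ is $G_t\otimes\eta_{t,h}$. On this block of parameters,

$$\begin{aligned}F&=\mathbb E\big[G_0G_0^\top\otimes\eta_{0,1}\eta_{0,1}^\top\big],\qquad J=\sum_hw_h\,\mathbb E\big[G_0G_0^\top\otimes\eta_{0,h}\eta_{0,h}^\top\big],\\ \Omega&=\sum_{|k|<H}\mathbb E\big[G_0G_k^\top\otimes\eta_0\eta_k^\top\big].\end{aligned}\tag{7}$$

**Lemma B.2** (Trace limit)**.** *Suppose the remote past is trivial, $g_t$ is as in Assumption 2, and the $\eta_{t,h}$ are bounded with $\mathcal I_1\succ0$. For a fixed $c$, consider $c$-dominated triples in dimension $Ldm+o(L)$ that restrict to (7) on a subspace. Their values are $(\rho+o(1))Ldm$, with $\rho$ as in (3).*

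*Proof.* By Lemma B.1, it suffices to treat (7) itself.

*Step 1: Whitening.* Let $\varepsilon_t^{(p)}$ be the residual of $g_t$ after regression on $g_{t-1},\dots,g_{t-p}$, multiplied by the inverse square root of its second-moment matrix. Define $\varepsilon_t$ likewise from the whole past. Projections onto increasing subspaces converge, and the limiting second moment is nonsingular. Hence $\varepsilon_0^{(p)}\to\varepsilon_0$ in mean square. Also, $\mathbb E\,\varepsilon_s\varepsilon_t^\top$ equals $I$ for $s=t$ and $0$ otherwise. Put

$$\tilde G_t=\big(\varepsilon_{t-j}^{(L-1-j)}\big)_{0\le j<L},\qquad Z_t=(\varepsilon_{t-j})_{0\le j<L}.$$

The vector $\tilde G_t$ is an invertible, block-triangular linear image of $G_t$. A change of basis therefore replaces $G_t$ by $\tilde G_t$ in (7). Moreover,

$$\mathbb E\|\tilde G_t-Z_t\|^2=\sum_{p<L}\mathbb E\|\varepsilon_0^{(p)}-\varepsilon_0\|^2=o(L).$$

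The matrix $N_k=\mathbb EZ_0Z_k^\top$ is a block shift. Thus $N_0=I$, and $\operatorname{tr}N_k=0$ for $k\ne0$.

*Step 2: Decoupling.* Write $\|\cdot\|_1$ for the trace norm. We claim that, for every fixed bounded random variable $\omega$ and $|k|<H$,

$$\big\|\mathbb E[\omega\,\tilde G_0\tilde G_k^\top]-(\mathbb E\omega)N_k\big\|_1=o(L).\tag{8}$$

We use $\|\mathbb E[vv'^\top]\|_1\le\mathbb E[\|v\|\|v'\|]$. Fix $\ell$, and let $Z_t'$ be $Z_t$ with its first $\ell$ blocks set to zero. The vectors $\tilde G_t,Z_t,Z_t'$ have mean squares at most $Lm$, and their differences have mean squares $o(L)$. By Cauchy–Schwarz, the left side of (8) is at most

$$\big\|\mathbb E[(\omega-\mathbb E\omega)Z_0'Z_k'^\top]\big\|_1+o(L).$$

Both $Z_0'$ and $Z_k'$ are $\mathcal F_{H-\ell}$-measurable. We may therefore replace $\omega-\mathbb E\omega$ by $\omega_\ell=\mathbb E[\omega\mid\mathcal F_{H-\ell}]-\mathbb E\omega$. For every $b>0$, the resulting norm is at most

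$$\tfrac12\mathbb E\big[|\omega_\ell|(\|Z_0\|^2+\|Z_k\|^2)\big]\le L\Big(b\,\mathbb E|\omega_\ell|+2\|\omega\|_\infty\,\mathbb E\big[\|\varepsilon_0\|^2\mathbb 1\{\|\varepsilon_0\|^2>b\}\big]\Big).$$

Reverse martingale convergence and forgetting give $\mathbb E|\omega_\ell|\to0$. Dividing by $L$ and sending $L$, then $\ell$, then $b$ to infinity proves (8).

*Step 3: Comparing values.* Define

$$\bar F=I\otimes\mathcal I_1,\qquad\bar J=I\otimes\mathcal I_w,\qquad\bar\Omega=\sum_{|k|<H}N_k\otimes\mathbb E\,\eta_0\eta_k^\top .$$

These symmetric matrices and $\bar J^{-1}$ have uniformly bounded norms, so the triple is dominated with a fixed constant. Apply (8) to each entry of the $d\times d$ factors in (7). This shows that $F-\bar F$, $J-\bar J$ and $\Omega-\bar\Omega$ have trace norms at most $\epsilon_L^2L$ for some $\epsilon_L\to0$.

Each difference has at most $\epsilon_LL$ eigenvalues of modulus above $\epsilon_L$. Restrict both triples to the orthogonal complement of the corresponding eigenvectors. By Lemma B.1, each value changes by $o(L)$. The restricted matrices differ by at most $\epsilon_L$ in operator norm, so their values differ by $O(\epsilon_LL)$. Finally, the value of $(\bar F,\bar J,\bar\Omega)$ is

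$$\sum_{|k|<H}\operatorname{tr}(N_k)\,\operatorname{tr}\big(\mathcal I_1\mathcal I_w^{-1}\,\mathbb E[\eta_0\eta_k^\top]\,\mathcal I_w^{-1}\big)=Lmd\,\rho.\qquad\square$$

By (6), Lemma B.2 applies to the model's triple. Since $D=Ldm+o(L)$, this proves (3). The variance bound in Proposition 3.1 and Chebyshev's inequality show that $2n\mathcal E/D$ concentrates at $\rho$ for MTP and at $1$ for NTP in the iterated limit. This proves Theorem 3.2. □

## C Proofs for the Comparison with NTP

We use the following known result for chains with complete connections (see Bressaud et al., 1999).

**Fact C.1.** *Suppose the next-token probabilities are bounded away from zero. Suppose they vary by $O(b^k)$, with $b<1$, among pasts that share their last $k$ tokens. Then there is a unique stationary law. Given any two pasts up to time $0$, the laws of $(x_t)_{t\ge\ell}$ differ by $O(b_1^\ell)$ in total variation, for some $b_1<1$.*

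In particular, the remote past is independent of every cylinder event and is therefore trivial. Fact C.1 applies to the languages of Sections 4 and 5.

*Proof of Corollary 4.1.* For sequential heads, $\eta_{0,1},\dots,\eta_{0,H}$ are martingale differences. Their sum $\eta^\circ$ thus has covariance $\mathcal I^\circ=\sum_h\mathcal I_h$. With equal weights, $C=\mathcal I_w=\mathcal I^\circ$, which gives (4) and its equality case.

Now let $\eta_0,\mathcal I_w,C$ refer to one of the alternative designs. For reweighted sequential heads, orthogonality gives $\mathbb E[\eta_0\eta^{\circ\top}]=\mathcal I_w$. For marginal heads, the score of head $h$ is $\mathbb E[\eta^\circ\mid\mathcal F_0,x_h]$, which gives the same identity. The covariance matrix of $(\eta_0,\eta^\circ)$ is positive semidefinite, so $C\succeq\mathcal I_w(\mathcal I^\circ)^{-1}\mathcal I_w$. Substituting into (3) completes the proof. □

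*Proof of Proposition 4.2.* Put $a=\beta+\gamma<1$ and $\xi_t=x_t-z_{t-1}^\star$. Then $z_t^\star=az_{t-1}^\star+\gamma\xi_t$, so

$$x_h-a^{h-1}z_0^\star=\xi_h+\gamma\sum_{i=1}^{h-1}a^{h-1-i}\xi_i.\tag{9}$$

The $\xi_t$ are martingale differences with conditional variance at least $v=1-\gamma^2/(1-\beta)^2>0$. Hence the heads are well specified at $u_h=a^{h-1}$, and the regression residual of $g_0$ is nondegenerate. Every finite word has positive probability, so the first head determines $(A_j)$. Head $h$ then determines $u_h$. The same argument applied to derivatives gives nonsingularity. Thus Assumption 2 holds, with

$$\eta_{0,h}=\frac{a^{h-1}(x_h-a^{h-1}z_0^\star)}{1-(a^{h-1}z_0^\star)^2}.$$

For part 1, as $\gamma\to0$ we have $\eta_{0,h}-\beta^{h-1}\xi_h\to0$ uniformly and $\mathbb E\xi_h^2\to1$. Therefore $\mathcal I_1\to1$, while $C$ and $\mathcal I_w$ both tend to $\sum_{h=1}^H\beta^{2h-2}$.

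For part 2, $(z_0^\star)^2=\gamma^2$. Equation (9) gives $\mathcal I_1=1/(1-\gamma^2)$ and $\mathcal I_2=\mathbb E\eta_{0,1}\eta_{0,2}=\gamma^2/(1-\gamma^4)$. With $y=\mathcal I_2/\mathcal I_1\in(0,\frac12)$, we obtain $\rho_2=(1+3y)/(1+y)^2>1$.

For part 3, write $\rho_H=\mathcal I_1C_H/S_H^2$, where $S_H=\sum_{h\le H}\mathcal I_h$. All coefficients in (9) are nonnegative. Keeping only the contribution of $\xi_h$ gives $\mathbb E\eta_{0,h}\eta_{0,H}\ge v\gamma a^{2H-3}$ for $h<H$. Consequently,

$$C_H-C_{H-1}\ge2(H-1)v\gamma a^{2H-3},\qquad S_H-S_{H-1}\le a^{2H-2}/v.$$

The sequence $C_H$ is bounded and $S_H\ge\mathcal I_1$. Hence $\log(\rho_H/\rho_{H-1})\ge(cH-c')a^{2H}$ for constants $c,c'>0$, which is positive for large $H$. □

*Proof of Proposition 4.3.* Let $T$ be the derivative of $\vartheta\mapsto(\vartheta,u(\vartheta))$ at $\vartheta^\star$. Let $\sigma_t=T^\top\psi_{t,1}$ be the NTP score, whose covariance is $F_0=T^\top FT$. By the martingale property, $\mathbb E\psi_{0,h}\sigma_k^\top=0$ unless $0\le k<h$.

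For a sequential head, only $k=h-1$ contributes, and closure gives $T^\top\psi_{0,h}=\sigma_{h-1}$. For a parallel head, differentiating the rolled-out marginal gives

$$T^\top\psi_{0,h}=\mathbb E[\sigma_0+\dots+\sigma_{h-1}\mid\mathcal F_0,x_h].$$

In both cases, $\sum_k\mathbb E\psi_{0,h}\sigma_k^\top=\mathbb E[\psi_{0,h}\psi_{0,h}^\top]T$. The long-run covariance of $(\Psi_t,\sigma_t)$ therefore has diagonal blocks $\Omega,F_0$ and off-diagonal block $JT$. It is positive semidefinite, so $J^{-1}\Omega J^{-1}\succeq TF_0^{-1}T^\top$. Hence $D_{\rm eff}\ge\operatorname{tr}(F_0^{-1}T^\top FT)=D$. □

## D Proofs for Prediction Consequences

Here $\widetilde O$ hides deterministic factors that are polynomial in $\log n$. Constants may depend on the language and on $H$.

### D.1 A Common Quadratic Expansion

Put $K=\lceil\log^2n\rceil+H$ and $X_t=(g_{t-1},\dots,g_{t-K})$. Every head considered predicts $x_t$ with logits $BX_t$ for some $B\in\mathbb R^{r\times rK}$. Its empirical loss is the convex function

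$$\ell(B)=\frac1n\sum_{t=1}^n\big[\Lambda(BX_t)-\langle BX_t,g_t\rangle\big].$$

Write $\mathcal E(B)$ for its excess loss, which is also convex. Let $B^\star=(W,MW,\dots,M^{K-1}W)$. The difference $B^\star X_t-z_{t-1}^\star$ is uniformly smaller than every inverse power of $n$. For the rest of this appendix, such matrices carry the inner product

$$\langle\Delta,\Delta'\rangle=\mathbb E\big[(\Delta X_1)^\top\nabla^2\Lambda(z_0^\star)\,\Delta'X_1\big].$$

*Norm comparison.* Since $z^\star_0$ is bounded, $cI\preceq\nabla^2\Lambda(z_0^\star)\preceq I$. Changing one token changes the log-probability of the token $i$ places later by $O(\|M^{i-1}\|)$, which is summable. By Bayes' rule, each value of $x_{-j}$ therefore has probability bounded below, conditional on all other tokens up to time $0$. Taking conditional variances gives

$$\mathbb E\Big(\sum_jv_j^\top g_{-j}\Big)^2\ge c'\max_j\|v_j\|^2 .$$

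Thus $c''K^{-1}\|\Delta\|_F^2\le\|\Delta\|^2\le K\|\Delta\|_F^2$.

*Noise.* Put $\xi_t=g_t-\nabla\Lambda(z_{t-1}^\star)$, and define $\zeta$ by $\langle\zeta,\Delta\rangle=\frac1n\sum_t\xi_t^\top\Delta X_t$. Martingale orthogonality gives

$$\mathbb E\langle\zeta,\Delta\rangle^2=\|\Delta\|^2/n.\tag{10}$$

There is an event $\mathcal G$ of probability at least $1-n^{-3}$ on which $\|\zeta\|=\widetilde O(n^{-1/2})$ and every entry of $\nabla^2\ell(B^\star)$ is within $\widetilde O(n^{-1/2})$ of its mean. The first bound follows entrywise from Azuma's inequality. For the second, each entry averages a bounded function $f_t$ of $x_{t-K},\dots,x_{t-1}$. Apply Azuma's inequality to $f_t-\mathbb E[f_t\mid\mathcal F_{t-2K}]$ along each residue class modulo $2K$, and bound $\mathbb E[f_t\mid\mathcal F_{t-2K}]-\mathbb Ef_t$ by Fact C.1.

Both $\|\zeta\|$ and the excess losses in the parameter box are always $\widetilde O(1)$. The complement of $\mathcal G$ is thus negligible in all expectations below, and we work on $\mathcal G$.

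*Expansion.* The third derivatives of $\Lambda$ are bounded, so

$$\nabla\ell(B^\star+\Delta)[\Delta']=\langle\Delta-\zeta,\Delta'\rangle+\widetilde O(n^{-1}+\|\Delta\|^2)\|\Delta'\|,\tag{11}$$

$$\ell(B^\star+\Delta)-\ell(B^\star)=\tfrac12\|\Delta-\zeta\|^2-\tfrac12\|\zeta\|^2+\widetilde O(\|\Delta\|/n+\|\Delta\|^3),\tag{12}$$

$$\mathcal E(B^\star+\Delta)=\tfrac12\|\Delta\|^2+\widetilde O(n^{-2}+\|\Delta\|^3).\tag{13}$$

For large $n$, both $\ell$ and $\mathcal E$ exceed their values at $B^\star$ by at least $n^{-4/5}/4$ on the sphere $\|\Delta\|=n^{-2/5}$. By convexity, they also do so outside it. Together with (12) and (13), this gives $\inf\ell\ge\ell(B^\star)-\widetilde O(1/n)$ and

$$\ell(B)\le\ell(B^\star)+\widetilde O(1/n)\ \text{ or }\ \mathcal E(B)=\widetilde O(1/n)\quad\Longrightarrow\quad\|B-B^\star\|=\widetilde O(n^{-1/2}).\tag{14}$$

### D.2 Joint MTP Training

The objective is $\sum_h\ell(B_h(\theta))$, where $U_1=I$ and

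$$B_h(\theta)=(R_{h,0},\dots,R_{h,h-2},\,U_hA_0,\dots,U_hA_{L-1},\,0,\dots,0).$$

Define $\theta^\circ$ by $A_j=M^jW$, $U_h=M^{h-1}$ and $R_{h,i}=M^iW$. The truncation error $e_h=B_h(\theta^\circ)-B^\star$ satisfies $\|e_h\|=O(L^r\beta^L)=o(n^{-1/2})$. Let $S_h$ be the derivative of $B_h$ at $\theta^\circ$, and define the forms

$$F(\delta)=\|S_1\delta\|^2,\qquad J(\delta)=\sum_h\|S_h\delta\|^2,\qquad\Omega(\delta)=\Big\|\sum_hS_h\delta\Big\|^2 .$$

Compare a minimizer $\hat\theta$ with $\theta^\circ$. The sum of its $H$ losses is at most $H\ell(B^\star)+\widetilde O(1/n)$, and each loss is at least $\ell(B^\star)-\widetilde O(1/n)$. By (14), $\|B_h(\hat\theta)-B^\star\|=\widetilde O(n^{-1/2})$ for every $h$.

These blocks contain the $A_j$ and $R_{h,i}$ directly. They also determine $U_h$ through $U_hA_0$, because $A_0$ is close to the invertible matrix $W$. Hence $\hat\delta=\hat\theta-\theta^\circ$ is $\widetilde O(n^{-1/2})$. The linearized argument gives $\|\delta\|_2^2\le\widetilde O(1)J(\delta)$ for all $\delta$.

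Each $B_h$ is quadratic in $\theta$. For $\delta=\widetilde O(n^{-1/2})$, equation (12) therefore gives

$$\mathcal L_n(\theta^\circ+\delta)=\text{const}+\tfrac12\sum_h\|S_h\delta+e_h-\zeta\|^2+\widetilde O(n^{-3/2}).$$

The quadratic is minimized at $\tilde\delta=J^{-1}\sum_hS_h^*(\zeta-e_h)$, where $S_h^*$ is the adjoint. This point is $\widetilde O(n^{-1/2})$ and feasible, so $J(\hat\delta-\tilde\delta)=\widetilde O(n^{-3/2})$. Least-squares projection is a contraction, so

$$\Big\|S_1J^{-1}\sum_hS_h^*e_h\Big\|^2\le\sum_h\|e_h\|^2.\tag{15}$$

It follows that

$$B_1(\hat\theta)-B^\star=S_1J^{-1}\sum_hS_h^*\zeta+o(n^{-1/2}).$$

By (10), the main term has mean square $\operatorname{tr}(FJ^{-1}\Omega J^{-1})/n$.

The triple $(F,J,\Omega)$ is $H$-dominated. On the $(A_j)$ block,

$$\xi_t^\top(S_h\delta)X_t=\delta^\top(G_{t-h}\otimes\eta_{t-h,h}),\qquad\eta_{t,h}=(M^{h-1})^\top\xi_{t+h}.$$

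Scores with different target times are orthogonal, so the restricted triple is exactly (7). Stationarity gives $\mathcal I_h=(M^{h-1})^\top\mathcal IM^{h-1}$ and $C=\mathcal I_w$. The regression residual of $g_0$ has second moment at least $\mathcal I\succ0$. Lemma B.2, with $d=m=r$, now shows that the value is $(\rho_H+o(1))r^2L$. Equation (13) and $L/L_n\to1$ prove part 1 for joint training.

### D.3 Three-Stage Training

The first stage is the case $H=1$ above. Its trunk error $\delta_A$ satisfies $S_1\delta_A=\Pi_1\zeta+o(n^{-1/2})$, where $\Pi_1$ projects onto the range of $S_1$.

In the second stage, compare each fitted head with the corresponding head of $\theta^\circ$. As before, (14) bounds the head error $\delta_u$ by $\widetilde O(n^{-1/2})$, and (12) gives

$$S_h\delta_u=\Pi_h(\zeta-S_h\delta_A)+o(n^{-1/2}),\qquad h\ge2.$$

Here $\Pi_h$ projects onto the directions generated by head $h$'s own parameters, a space of dimension at most $hr^2$. For trunk directions $\delta$, stationarity and the bounds on $\nabla^2\Lambda$ give $\|S_h\delta\|=O(\|S_1\delta\|)$ uniformly in $L$. Up to $o(n^{-1/2})$, the vector $S_h\delta_u$ is therefore the image of $\zeta$ under a deterministic map of bounded rank and norm. By (10), its mean square is $O(1/n)$.

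For the third stage, repeat Section D.2 on the $(A_j)$ block, with $e_h+S_h\delta_u$ in place of $e_h$. By (15), the extra error in $B_1$ has mean square $O(1/n)=o(L/n)$. Lemma B.2 gives the same leading value for the restricted triple. This completes part 1.

### D.4 The Lower Bound for Tuned NTP

Put $L'=\lfloor L_n-\sqrt{L_n}\rfloor$. Let $\mathcal W$ consist of the matrices that are supported on the first $L'$ blocks and Frobenius-orthogonal to $B^\star$. Let $\Pi$ be the projection onto $\mathcal W$ for $\langle\cdot,\cdot\rangle$. We show that on $\mathcal G$, simultaneously for all permitted $L$ and $\lambda$, the NTP estimate $\hat B=B^\star+\Delta$ satisfies

$$\sqrt{2\mathcal E(\hat B)}\ge\|\Pi\zeta\|-o(n^{-1/2}).\tag{16}$$

This is immediate if $\mathcal E(\hat B)\ge\|\zeta\|^2$. Otherwise, (14) gives $\|\Delta\|=\widetilde O(n^{-1/2})$, so $\hat B$ is interior to the parameter box. The block $M^{L'}W$ of $B^\star$ has norm at least $c\beta^{L'}\ge cn^{-1/2}\beta^{-\sqrt{L_n}}$, which exceeds any $\widetilde O(n^{-1/2})$ bound. The window must therefore include that block.

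For $\Delta'$ supported on the first $L'$ blocks, the first-order condition and (11) now give

$$\langle\Delta-\zeta,\Delta'\rangle+\lambda\langle B^\star+\Delta,\Delta'\rangle_F=\widetilde O(1/n)\|\Delta'\|.$$

Taking $\Delta'=(W,0,\dots,0)$ shows that $\lambda=\widetilde O(n^{-1/2})$. For $\Delta'\in\mathcal W$, the penalty term is then $\widetilde O(1/n)\|\Delta'\|$. Hence $\Pi\Delta=\Pi\zeta+\widetilde O(1/n)$, and (13) proves (16).

Finally, (10) gives $\mathbb E\|\Pi\zeta\|^2=(r^2L'-1)/n$. Since $L'/L_n\to1$, part 2 of Theorem 5.1 follows. □
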